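# Complex ICA Models with Normal Sources: Exact Thresholds for Identifiability and Uniqueness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Eriksson and Koivunen proved that a complex independent component analysis (ICA) model is identifiable if no source is normal, or if the mixing matrix has full column rank and the normal sources have distinct circularity coefficients. We treat models that have both normal sources and more sources than mixtures. For all numbers of mixtures, normal sources and non-normal sources, and for every circularity spectrum, we decide whether almost every mixing matrix is identifiable. With $p$ mixtures, $2\le g<p$ normal sources and $n$ non-normal sources, this holds if and only if the circularity coefficients are distinct, $2n\le(p-g)(p+g+1)$ and $3n<(p-g)(2p+1)$. No moments of the non-normal sources are assumed. A necessary and sufficient condition for uniqueness is also given.

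## I. Introduction

Independent component analysis [1] describes $p$ observed signals as linear mixtures of $m$ independent sources,

$$\mathbf x=A\mathbf s. \tag{1}$$

In array processing and communications, $A$ and $\mathbf s$ are complex and $m$ often exceeds $p$. The sources cannot then be recovered by a linear map, but the distribution of $\mathbf x$ may still determine $A$ and the source distributions.

The real theory is developed in [1]–[3]; see [4] for a recent account. Complex models were studied by Theis [5] and by Eriksson and Koivunen [6]. By [6, Theorem 7], the model is identifiable if no source is normal. It is also identifiable if $A$ has full column rank and the normal sources have distinct circularity coefficients. For $m>p$ that theorem admits no normal source. Wang and Seigal [7] characterized the real matrices that are identifiable with one normal source, and located the generic threshold near $m=\binom p2$ (see also [8]). They state the same threshold for complex matrices. To our knowledge, no identifiability theorem covers $m>p$ with two or more normal sources.

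In this paper we determine all cases in which almost every complex mixing matrix is identifiable (Theorem 2). Up to $p-1$ normal sources can be identified in a model with $m>p$. If their number is a fixed fraction of $p$ less than one, the total number of sources can be of order $p^2$. With one normal source the threshold is $m=(p-1)^2$, apart from two small cases. This is about twice the value stated in [7] (see Remark 1). We also find the complex form of the rank condition for uniqueness in [3], one of the extensions left open in [6].

The thresholds play the role of the Ledermann bound in factor analysis [9], [10]. To prove sufficiency we differentiate a hypothetical second representation, as is done in the theory of secant varieties [11]. The main new step is to rule out the resulting pair of Hermitian and symmetric forms by using the circularity coefficients. At the threshold itself we use a bifurcation argument in the manner of [12].

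Section II collects the tools. Section III contains the definitions and the theorems on identifiability and uniqueness, and Section IV concludes. The longer proofs are in the appendices.

## II. Relevant Properties of Linear Forms

### A. Notation

The conjugate, transpose and conjugate transpose of $a$ are $\bar a$, $a^T$ and $a^H$. Dimensions are real, except that a "$g$-dimensional subspace" of $\mathbb C^p$ has complex dimension $g$. "Almost every" (a.e.) refers to Lebesgue measure. Characteristic function is abbreviated c.f.

A *pair* $(C,P)$ consists of a Hermitian and a complex symmetric $p\times p$ matrix. Pairs form a space of dimension $p(2p+1)$. For $a\in\mathbb C^p$, $\alpha\in\mathbb R$ and $\beta\in\mathbb C$, put

$$[a;\alpha,\beta]=(\alpha aa^H,\ \beta aa^T).$$

### B. Complex normal random vectors

A complex random vector is *normal* if its real and imaginary parts are jointly normal. A centered normal vector $\mathbf y$ is determined by its pair $(C,P)=(\mathrm E\,\mathbf y\mathbf y^H,\mathrm E\,\mathbf y\mathbf y^T)$, and its log c.f. is

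$$-\tfrac14\bigl(z^HCz+\operatorname{Re}z^HP\bar z\bigr). \tag{2}$$

For a scalar variable, $|P|/C\in[0,1]$ is the *circularity coefficient*.

A *representation* of $\mathbf x$ is a mixture $B\mathbf r$ with the distribution of $\mathbf x$, where $\mathbf r$ has independent nondegenerate components and the columns of $B$ are nonzero and pairwise noncollinear.

**Lemma 1** ([6, Theorems 3, 5, 9 and Corollary 1]).

(i) A centered normal vector with $\operatorname{rank}C=r$ is a mixture of $r$ independent normal sources with linearly independent columns. If their circularity coefficients are distinct, all such mixtures have the same columns up to order and scale.

(ii) Consider two representations of one vector. A source whose column is not collinear with any column of the other representation is normal. If a column occurs in both, the log c.f.s of its two sources differ near the origin by a polynomial in $(z,\bar z)$.

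(iii) A variable whose log c.f. is such a polynomial near the origin is normal.

By (i), the column space of $P$ lies in that of $C$.

### C. Rank and dimension

**Lemma 2.** Suppose that any $r$ or fewer of $v_1,\dots,v_t$ are linearly independent, and let all $\gamma_j\ne0$. Then $\sum\gamma_jv_jv_j^H$ and $\sum\gamma_jv_jv_j^T$ have rank at least $2\min(t,r)-t$. In particular they are nonzero if $0<t<2r$, and their column space is the span of the $v_j$ if $t\le r$.

*Proof:* Apply Sylvester's rank inequality to $U\operatorname{diag}(\gamma)U^H$ and $U\operatorname{diag}(\gamma)U^T$, where $U=(v_1\cdots v_t)$. ∎

All sets whose dimensions we count are semialgebraic, and we use the following standard facts [13].

- A semialgebraic subset of $\mathbb R^N$ either has an interior point, or has dimension less than $N$ and measure zero.
- If the nonempty fibers of a semialgebraic map have dimension at most (at least) $d$, then the dimension of its domain is at most (at least) $d$ plus that of its image.
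- A semialgebraic map onto an open set has a right inverse that is smooth on a smaller open set.

We also use an elementary fact about a real-analytic map from a connected manifold into a vector space. At almost every $n$-tuple of points, its values either are linearly independent or span the linear hull of its image.

## III. Complex ICA Models with Normal Sources

### A. Definitions and problem statement

Let $p\ge2$ and $m=n+g$, and let $A=(a_1\cdots a_m)$ have nonzero, pairwise noncollinear columns. The sources $s_1,\dots,s_n$ are non-normal. The sources $s_{n+k}$, $1\le k\le g$, are centered and normal. They are scaled so that $\mathrm E|s_{n+k}|^2=1$ and $\mathrm Es_{n+k}^2=\lambda_k$, where $1\ge\lambda_1\ge\dots\ge\lambda_g\ge0$. Write $G=(a_{n+1}\cdots a_m)$, let $V$ be the column space of $G$, and put $q=p-g$.

**Definition 1.** The matrix $A$ is

(i) *$\lambda$-identifiable* if, for every choice of the non-normal sources, every representation of $A\mathbf s$ with at most $m$ sources has the columns of $A$, up to order and scale;

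(ii) *$\lambda$-unique* if in addition, whenever the c.f.s of the $s_j$ have no zeros, the sources of every such representation have the distributions of the $s_j$, up to order, location and complex scale.

No assumption is made on the circularity coefficients of the competing representation. The bound on the number of its sources is the convention of [7], and it holds automatically in both cases of [6, Theorem 7]. Some bound is needed: if $g\ge2$ and $\lambda_1<1$, a small extra normal source can be split off along any vector of $V$.

For $\theta=(\alpha,\beta)\in\mathbb R^n\times\mathbb C^n$ define

$$M(\theta)=(C(\theta),P(\theta))=\sum_{j=1}^m[a_j;\alpha_j,\beta_j],\qquad(\alpha_{n+k},\beta_{n+k}):=(1,\lambda_k). \tag{3}$$

Call $\theta$ *admissible* if $M(\theta)$ is the pair of a normal vector and $\operatorname{rank}C(\theta)\le g$. The value $\theta=0$ is always admissible.

The next theorem reduces identifiability to a question about admissible values. The device of moving normal components between sources comes from [6, Example 6] and [7, Section 2].

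**Theorem 1.** The matrix $A$ is $\lambda$-identifiable if and only if $\operatorname{rank}G=g$ and, for every admissible $\theta$,

$$M(\theta)=\sum_{k=1}^g[a_{n+k};\sigma_k,\tau_k]\quad\text{with all }\sigma_k>0\text{ and distinct ratios }|\tau_k|/\sigma_k. \tag{4}$$

*Proof:* Suppose that the condition holds, and take a representation $B\mathbf r$ with at most $m$ sources. By Lemma 1(ii) and (iii), after ordering and scaling $B=(a_1\cdots a_n\ G')$, where $G'$ has at most $g$ columns and carries normal sources. For $j\le n$, the log c.f.s of $s_j$ and $r_j$ differ near zero by a polynomial.

Equate the two expressions for the log c.f. of $\mathbf x$ and take the real parts of the quadratic terms. By (2), the pair of the normal part of $B\mathbf r$ is $M(\theta)$ for some $\theta$, and this $\theta$ is admissible. By (4), $G'$ has rank $g$. By Lemma 1(i), it has the columns of $G$.

Conversely, let $A$ be $\lambda$-identifiable and let $\theta$ be admissible. Let $G'\boldsymbol\eta$ be any mixture of at most $g$ independent centered normal sources with pair $M(\theta)$. Fix a large $N$. For $j\le n$, let each of $s_j$ and $r_j$ be a Poisson variable of mean one plus an independent centered normal variable, with pairs $(N,0)$ and $(N-\alpha_j,-\beta_j)$ respectively. Then $\sum_{j\le n}a_jr_j+G'\boldsymbol\eta$ has the distribution of $A\mathbf s$. Merging collinear columns gives a representation with at most $m$ sources. Hence $G'$ has exactly the columns of $G$, up to order and scale.

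By Lemma 1(i), $G'$ can be chosen with independent columns. So $\operatorname{rank}G=g$, and $M(\theta)$ is a sum as in (4) with all $\sigma_k>0$. If two ratios were equal, the two sources would be identically distributed after scaling. Their sum and difference would then be independent, giving a $G'$ with other columns. ∎

A first consequence is an explicit condition that extends [6, Theorem 7(ii)] to $m>p$. It is analogous to the Anderson–Rubin condition in factor analysis [14].

**Corollary 1.** Let the $\lambda_k$ be distinct. Then $A$ is $\lambda$-identifiable if it has full column rank, or if any $r$ of its columns are independent for some $r$ with $(m+g)/2<r\le m$.

*Proof:* For $n=0$, Theorem 1 applies directly. For $n\ge1$, full column rank is the case $r=m$. Let $\theta$ be admissible. If $\alpha\ne0$, Lemma 2 gives $\operatorname{rank}C(\theta)>g$. So $\alpha=0$, and the column space of $P(\theta)$ lies in $V$. Modulo $V$, any $r-g$ of $a_1,\dots,a_n$ are independent, and $n<2(r-g)$. Lemma 2 now gives $\beta=0$. ∎

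**Example 1** (cf. [6, Example 6]). Let $p=n=2$ and $g=1$. After a change of coordinates and scales, $a_1=(1,0)^T$, $a_2=(0,1)^T$ and $a_3=(1,1)^T$. For $t>0$ take $\alpha=(t^2-1,\ t^{-2}-1)$ and $\beta=\lambda_1\alpha$. Then $M(\theta)=[(t,1/t)^T;1,\lambda_1]$, so $A$ is not $\lambda$-identifiable.

### B. Identifiability

Define

$$N_1=\frac{q(p+g+1)}2,\qquad N_2=\frac{q(2p+1)}3,\qquad\text{so that}\quad 3N_2=2N_1+q^2. \tag{5}$$

**Theorem 2 (Identifiability).** Fix $p$, $n$, $g$ and $\lambda$. Almost every $A\in\mathbb C^{p\times m}$ is $\lambda$-identifiable if and only if the $\lambda_k$ are distinct and at least one of the following holds:

(i) $g=0$ or $m\le p$;

(ii) $g=1$ and $n<(p-1)^2$;

(iii) $1\le g<p$, $\lambda_1>0$, $n\le N_1$ and $n<N_2$.

Otherwise the set of matrices that are not $\lambda$-identifiable has an interior point. Its complement has measure zero, except possibly when $g=1$ and $n=(p-1)^2$, or when $g\ge2$ and $n=N_2$.

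*Sketch of the proof:* The complete proof is in Appendices I–III. The pairs whose column spaces lie in a common $g$-dimensional subspace have codimension $3N_2$, while $\theta$ has $3n$ real coordinates. This accounts for $N_2$. The symmetric matrices with column space in $V$ have complex codimension $N_1$, while $\beta$ has $n$ complex coordinates. This accounts for $N_1$.

Below both bounds, a nonzero admissible $\theta$ that persists on an open set of matrices yields a nonzero pair $(H,S)$ satisfying a linear relation at each column. Distinctness of the $\lambda_k$ makes this impossible for generic columns. At or above the bounds, we construct small admissible values that violate (4).

For $g\ge2$ the condition $\lambda_1>0$ follows from distinctness, and the bound that matters changes from $N_1$ to $N_2$ at $g=(p-1)/3$. For $g=1$, the only case of (iii) not covered by (i) or (ii) is $p=3$, $n=4$. There the answer depends on whether the normal source is circular.

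**Example 2.** Let $p=10$ and let the $\lambda_k$ be distinct. The table gives the largest $m$ for which almost every matrix is $\lambda$-identifiable. In every column, [6, Theorem 7] gives $m=10$.

| $g$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 |
|---|---|---|---|---|---|---|---|---|---|---|
| $m$ | 81 | 54 | 51 | 45 | 39 | 33 | 27 | 21 | 15 | 10 |

**Remark 1.** Theorem 3.3 in the arXiv version of [7] states that, for $p\ge4$ and one normal source, a generic complex matrix is identifiable exactly when $m\le\binom p2$. The necessity argument there (Proposition 3.2) matches only the products $a_ja_j^T$. Equality of complex distributions also requires the covariances to match, and these involve $a_ja_j^H$. The exceptional set in our proof of case (ii) does not depend on $\lambda_1$ or on the scale of the normal source. Hence the negative half of that statement fails for $\binom p2<m\le(p-1)^2$.

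### C. Uniqueness

In the real case, linear independence of the $a_ja_j^T$ is a known sufficient condition for uniqueness of non-normal sources with nonvanishing c.f.s [3]. The complex case needs two conditions.

**Theorem 3 (Uniqueness).** A $\lambda$-identifiable matrix is $\lambda$-unique if and only if each of the families $(a_ja_j^H)_{j\le m}$ and $(a_ja_j^T)_{j\le m}$ is linearly independent. Consequently, almost every $A$ is $\lambda$-unique if and only if the conditions of Theorem 2 hold and $m\le p(p+1)/2$.

*Proof:* Suppose that both families are independent. By identifiability, a competing representation may be written $A\mathbf r$. The c.f. of $\mathbf x$ has no zeros, so neither have those of the $r_j$. Let $\psi_j$ be the difference of the continuous log c.f.s of $s_j$ and $r_j$. Then $\sum_j\psi_j(a_j^Hz)=0$ on $\mathbb C^p$.

Take all second derivatives in $z$ and $\bar z$ in the sense of distributions. Independence of the two families gives $\partial^2\psi_j=\partial\bar\partial\psi_j=\bar\partial^2\psi_j=0$. Thus $\psi_j$ is real-linear. Since $\psi_j(-z)=\overline{\psi_j(z)}$, it is purely imaginary, and $s_j$ and $r_j$ differ only in location.

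Conversely, suppose that $\sum_{j\le m}[a_j;\sigma_j,\tau_j]=0$ is a nontrivial relation with $\sigma=0$ or $\tau=0$. It involves some $j\le n$, because $G$ has rank $g$. If $g\ge1$, multiply the relation by a sign or a phase so that $\sigma_{n+1}\ge0$ and $\tau_{n+1}$ is real and nonpositive.

Let each non-normal source be a Poisson variable of mean one plus an independent normal variable with pair $(1,0)$. Add $t(\sigma_j,\tau_j)$ to the pair of the normal part of source $j$, for every $j\le m$. For small $t>0$ these remain pairs of normal variables, since $\lambda_k<1$ for $k\ge2$. The distribution of $\mathbf x$ does not change. By uniqueness of the Lévy–Khinchin representation, an altered non-normal source is not an affine image of any original source.

Finally, both families are independent for a.e. $A$ if $m\le p(p+1)/2$, and the second is dependent otherwise. ∎

In case (iii) of Theorem 2 we have $m\le N_1+g\le p(p+1)/2$, so almost every matrix is also $\lambda$-unique.

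## IV. Conclusion

Normal sources with distinct circularity coefficients remain identifiable in complex models with many more sources than mixtures. We have given necessary and sufficient conditions for identifiability and for uniqueness, both for a fixed mixing matrix and for almost every matrix. In the two boundary cases of Theorem 2, identifiability fails on an open set of matrices. We have not determined whether it fails almost everywhere in those cases.

## Appendix I. Proof of Sufficiency in Theorem 2

Case (i) follows from Theorem 1 and Corollary 1. In the rest of this appendix $1\le g<p$ and the $\lambda_k$ are distinct. Discarding a closed null set, we assume that any $p$ or fewer columns of $A$ are independent.

**Lemma 3.** Let $0\le h\le g$ and $n<q(q+2h)$, and let $V_0$ be the span of the first $h$ columns of $G$. For a.e. $A$ the following holds. If the column space of $C(\theta)$ lies in a $g$-dimensional subspace $V'\supset V_0$, then $\alpha=0$.

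*Proof:* Otherwise there is an open set of matrices on which $V'$ and $\alpha\ne0$ can be chosen smoothly, with a constant set of nonzero $\alpha_j$. Fix the first $h$ columns of $G$. Consider the couples $(V',C)$ with $V'\supset V_0$ and $C$ Hermitian with column space in $V'$. They form a manifold of dimension

$$2(g-h)q+g^2=p^2-q(q+2h).$$

Let $T$ be the image of its tangent space at a chosen solution under $(V',C)\mapsto C$. Since $\dim T+n<p^2$, some Hermitian $H\ne0$ is trace-orthogonal to $T$ and to all $a_ja_j^H$ with $j\le n$.

Differentiate $C(\theta)$ with respect to a column $a_j$ that is not fixed, in a direction $w$. The derivative lies in $T$, so $\alpha_j\operatorname{Re}w^HHa_j=0$. Thus $Ha_j=0$ for every such column with $\alpha_j\ne0$.

The space $T$ contains all Hermitian matrices with column space in $V'$, so $u^HHv=0$ for $u,v\in V_0$. More than $g$ columns have $\alpha_j\neq0$, while $\operatorname{rank}C(\theta)\le g$. By Lemma 2 there are more than $p$ such columns, so they span $\mathbb C^p$. Each lies in $V_0$ or in $\ker H$. Hence $H=0$, a contradiction. ∎

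For $g=1$ and $h=0$, Lemma 3 shows that every admissible $\theta$ has $C(\theta)=a_ma_m^H$, and so satisfies (4). This proves case (ii). (That case can also be derived from the trisecant lemma in [11].)

**Lemma 4.** Let $n\ge2q$. For a.e. $A$ the following holds. Suppose that in (3) no $(\alpha_j,\beta_j)$ is zero, at least $p$ of $\alpha_1,\dots,\alpha_m$ are nonzero, and at least $p$ of $\beta_1,\dots,\beta_m$ are nonzero. Then $(0,0)$ is the only pair $(H,S)$ with

$$\alpha_jHa_j+\overline{\beta_jSa_j}=0\quad(j\le m), \tag{6}$$

$$a_j^HHa_j=a_j^TSa_j=0\quad(j\le n),\qquad\sum_{j>n}a_j^HHa_j=0. \tag{7}$$

*Proof:* Let $(H,S)\ne0$ be a solution and put $R=\ker H\cap\ker S\ne\mathbb C^p$. Call $u$ and $v$ *orthogonal* if $u^HHv=u^TSv=0$. A vector orthogonal to $p$ columns lies in $R$.

*Step 1: classes of columns.* Divide the columns into classes according to the value of $|\beta_j/\alpha_j|\in[0,\infty]$. Each class contains at most one column of $G$. From (6),

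$$|\alpha_j|\,|a_k^HHa_j|=|\beta_j|\,|a_k^TSa_j|.$$

The quantities $|a_k^HHa_j|$ and $|a_k^TSa_j|$ are symmetric in $j$ and $k$. Hence columns in different classes are orthogonal.

Let $J$ be a class containing a column outside $R$. Let $\rho$ be its value, and let $e$ be the number of columns not in $J$. Then $e\le p-1$. It follows from the hypotheses that $0<\rho<\infty$ and $|J|\ge2$. So $J$ contains some $a_j$ with $j\le n$.

Suppose that $e=p-1$. By (7), $a_j$ is orthogonal to itself and to the $p-1$ columns outside $J$, so $a_j\in R$. Every column of $J$ is then orthogonal to these $p$ columns and lies in $R$, a contradiction.

Thus $e\le p-2$, and $J$ contains at least $m-e-1\ge n-q+1>n/2$ of the first $n$ columns. Therefore $J$ is the only class with a column outside $R$. Now (7) gives $a_j^HHa_j=0$ for all $j\le m$.

Put $d=p-e$. Since $e\ge g-1$, we have $d\le q+1$, and so

$$|J|=d+n-q\ge2d-1. \tag{8}$$

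*Step 2: a real structure.* Let $W=\{v:Hv=\rho\,\overline{Sv}\}$. This is a real subspace with $W\cap\mathrm iW=R$. By (6), each column in $J$ has a unimodular multiple in $W$. The other columns lie in $R$, so $W+\mathrm iW=\mathbb C^p$.

For $u,v\in W$, the number $u^HHv=\rho\,\overline{u^TSv}$ is symmetric in $u$ and $v$, and hence real. This real form is nondegenerate on $W/R$. Choose a basis of $W/R$ in which its matrix is $D=\operatorname{diag}(\pm1)$, of size $r\ge1$. The coordinates in this basis define a complex-linear surjection $\pi:\mathbb C^p\to\mathbb C^r$. It annihilates the columns outside $J$, and it maps those in $J$ into

$$\Gamma=\{zv:\ z\in\mathbb C,\ v\in\mathbb R^r,\ v^TDv=0\},\qquad\dim\Gamma\le r.$$

*Step 3: dimension count.* Fix the index set of $J$, the matrix $D$, and the columns outside $J$. The choices of $\pi$ and of the columns in $J$ with the properties just listed form a set of dimension at most $2rd+|J|(2p-r)$.

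These properties persist when $\pi$ is multiplied by a nonzero complex scalar or by a real matrix preserving $D$. The group so generated acts freely on surjections, and its dimension is $2+r(r-1)/2>r$. By (8), the possible columns in $J$ therefore form a set of dimension less than

$$2p|J|+r(2d-1-|J|)\le2p|J|.$$

There are finitely many index sets and matrices $D$, so $A$ lies in a null set. ∎

*Proof of case (iii):* We show that for a.e. $A$ only $\theta=0$ is admissible. Suppose not. Then on an open set of matrices we can choose smoothly an admissible $\theta\ne0$ with a constant zero pattern, together with a $g$-dimensional subspace $V'$ containing the column spaces of $C(\theta)$ and $P(\theta)$.

Fix and delete the columns with $\alpha_j=\beta_j=0$. This lowers $n$ and preserves the hypotheses, so we may assume that there are none. Take $A$ in the open set and outside the null sets used below.

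If $\alpha=0$, then $V'=V$, and $\sum_{j\le n}\beta_ja_ja_j^T$ has column space in $V$. Symmetric matrices with that property have complex codimension $N_1\ge n$. For a.e. $A$ this forces $\beta=0$, which is excluded. So $\alpha\ne0$. By Lemma 2, at least $2p-g$ of $\alpha_1,\dots,\alpha_m$ are nonzero. In particular $n\ge2q$.

The triples $(V',C,P)$ in which both column spaces lie in $V'$ form a manifold of dimension

$$2gq+g^2+g(g+1)=g(2p+1).$$

Let $T$ be the image, in the space of pairs, of its tangent space at our solution. Since $n<N_2$, we have $\dim T+3n<p(2p+1)$. Hence some nonzero functional

$$(C,P)\mapsto\operatorname{tr}HC+\operatorname{Re}\operatorname{tr}SP$$

vanishes on $T$ and on all pairs $[a_j;\sigma,\tau]$ with $j\le n$. As $(C(\theta),0)\in T$, this gives (7). Differentiating (3) with respect to $a_j$ in a direction $w$ gives

$$\operatorname{Re}\bigl(\alpha_jw^HHa_j+\beta_jw^TSa_j\bigr)=0$$

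for all $w$, which is (6).

By Lemma 4, fewer than $p$ of $\beta_1,\dots,\beta_m$ are nonzero. By Lemma 2, $V'$ then contains every $a_{n+k}$ with $\lambda_k>0$. The number $h$ of these columns is at least $\max(1,g-1)$. So $6h\ge2g+1$, and $n<N_2\le q(q+2h)$. Lemma 3 gives $\alpha=0$, a contradiction. ∎

## Appendix II. Proof of Necessity in Theorem 2

If two $\lambda_k$ coincide or if $g>p$, no matrix is $\lambda$-identifiable, by Theorem 1. If $g=p$ and $n\ge1$, then $M(0)+[a_1;1,0]$ violates (4) for a.e. $A$. We may therefore assume that $1\le g<p$, that the $\lambda_k$ are distinct, and that (i)–(iii) all fail.

### A. Local equations

Identifiability is preserved by nonsingular left factors and by rescaling non-normal columns. By Fubini's theorem and continuity, it suffices to consider

$$G=\begin{pmatrix}I_g\\0\end{pmatrix},\qquad a_j=\begin{pmatrix}c_j\\b_j\end{pmatrix},\quad c_j=(c_{jk})_k\in\mathbb C^g,\quad b_j\in\mathbb C^q\qquad(j\le n).$$

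From now on sums over $j$ run from $1$ to $n$. Split $C(\theta)$ and $P(\theta)$ into the corresponding blocks. For small $\theta$ put $X=C_{21}C_{11}^{-1}$ and

$$\Phi(\theta)=\bigl(C_{22}-XC_{11}X^H,\ \ P_{22}-XP_{11}X^T,\ \ P_{21}-XP_{11}\bigr).$$

Then $\Phi(0)=0$, and the derivative of $\Phi$ at zero is

$$\theta\mapsto\Bigl(\sum\alpha_jb_jb_j^H,\ \sum\beta_jb_jb_j^T,\ L(\theta,c)\Bigr), \tag{9}$$

where the $k$th column of $L$ is

$$L_k(\theta,c)=\sum_j(\beta_jc_{jk}-\lambda_k\alpha_j\bar c_{jk})\,b_j .$$

If $\Phi(\theta)=0$, then $M(\theta)=(YC_{11}Y^H,YP_{11}Y^T)$ with $Y=\binom IX$. Such a $\theta$ is admissible if the real $2g\times2g$ covariance matrix associated with $(C_{11},P_{11})$ is positive definite.

At $\theta=0$ this matrix is diagonal with entries $(1\pm\lambda_k)/2$, and only the entry $(1-\lambda_1)/2$ can vanish. For general $\theta$ that entry equals $(1-\lambda_1+\omega(\theta))/2$, where

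$$\omega(\theta)=\sum_j\bigl(\alpha_j|c_{j1}|^2-\operatorname{Re}\beta_jc_{j1}^2\bigr).$$

Taking a Schur complement gives the following statement.

**(★)** Let $\omega(\theta_0)\ne0$ at a matrix $A_0$. If $(u,A)$ is near $(\theta_0,A_0)$, $t$ is small and $t\,\omega(\theta_0)>0$, then the real covariance matrix at $\theta=tu$ is positive definite.

An admissible $\theta$ violates (4) if $C_{21}\ne0$ or if $P_{11}$ is not diagonal.

### B. The case $g\ge2$ and $n>N_1$

Let $E$ be the space of symmetric matrices supported in the upper left block. For a.e. $A$, the first $N_1+1$ matrices $a_ja_j^T$ are dependent modulo $E$. They are independent modulo each of the two hyperplanes of $E$ on which the $(1,1)$ entry or the $(1,2)$ entry vanishes.

Hence some $\sum\beta_ja_ja_j^T\in E$ has both of these entries nonzero. After multiplying by a phase, $\theta_0=(0,\beta)$ has $\omega(\theta_0)\ne0$. Also $\Phi(t\theta_0)=0$ for all $t$. By (★), $A$ is not $\lambda$-identifiable.

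### C. The remaining cases

Put $\kappa=n-q(q+1)/2$. Example 1 settles $(g,q,n)=(1,1,2)$. By (5), the other cases are as follows.

(a) $g\ge2$ and $N_2\le n\le N_1$. Then $n\ge q^2$, strictly if $n>N_2$, and $\kappa\ge q(q+7)/6>q$.

(b) $g=1$, $\lambda_1>0$ and $n\ge\max(q^2,N_2,3)$. Then $\kappa\ge\max(q,2)$. Either $n>\max(q^2,N_2)$, or $n=q^2$ and $q\ge3$.

(c) $g=1$, $\lambda_1=0$ and $n\ge\max(q^2,2)$.

Define

$$K_1=\Bigl\{\alpha:\sum\alpha_jb_jb_j^H=0\Bigr\},\qquad K_2=\Bigl\{\beta:\sum\beta_jb_jb_j^T=0\Bigr\},\qquad K=K_1\times K_2.$$

For a Hermitian $q\times q$ matrix $H_0\ne0$, put $\chi(\theta)=\operatorname{tr}(C_{21}^HH_0C_{21})$, where $C_{21}=\sum\alpha_jb_jc_j^H$. The following lemma is proved in Appendix III.

**Lemma 5.** Suppose that any $q$ of the $b_j$ are independent, $K_1\ne0$ and $\dim K>2qg$. Suppose also that $\dim_{\mathbb C}K_2>q$, or that $\dim_{\mathbb C}K_2=q\ge2$ and $\lambda_g>0$. Then for a.e. $c$, the map $L(\cdot,c):K\to\mathbb C^{q\times g}$ is onto, and its kernel contains a point $\theta_0$ with $\omega(\theta_0)\ne0$ and $\chi(\theta_0)\ne0$.

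In case (c) we set $\beta=0$ throughout and keep only the first component of $\Phi$, since the other two vanish identically. Lemma 5 is then not needed. For any nonzero $\alpha\in K_1$, the point $\theta_0=(\alpha,0)$ has $\omega\ne0$ and $\chi\ne0$ for a.e. $c$.

*1) Above the threshold.* Suppose that $n>N_2$ in (a), or $n>q^2$ in (b) or (c). For a.e. $b$, any $q$ of the $b_j$ are independent, the $b_jb_j^H$ span the Hermitian matrices, and $K_1\ne0$. In (a) and (b) the $b_jb_j^T$ span the symmetric matrices, so $\dim_{\mathbb C}K_2=\kappa$ and

$$\dim K-2qg=3(n-N_2)>0.$$

Apply Lemma 5 with $H_0=I$. For a.e. $c$ the derivative (9) is onto, so the zero set of $\Phi$ contains a curve $t\theta_0+O(t^2)$. By (★), its points are admissible for small $t$ of one sign. They have $C_{21}\ne0$ because $\chi(\theta_0)\neq0$. Thus almost no matrix is $\lambda$-identifiable.

*2) At the threshold, $q\ge2$.* Suppose that $n=N_2$ in (a), or $n=q^2$ in (b) or (c). Take $H_0=\operatorname{diag}(1,-1,\dots,-1)$, and choose the $b_j$ generically on the connected real hypersurface $\{b\ne0:b^HH_0b=0\}$.

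No nonzero complex polynomial vanishes on this hypersurface, and every Hermitian form vanishing on it is a multiple of $H_0$. Hence any $q$ of the $b_j$ are independent, the $b_jb_j^H$ span the hyperplane orthogonal to $H_0$, and $K_1\ne0$. In (a) and (b) the $b_jb_j^T$ still span the symmetric matrices, and $\dim K-2qg=3(n-N_2)+1>0$. Choose $c$ and $\theta_0$ by Lemma 5, and call the resulting matrix $A_0$.

In suitable linear coordinates $\Phi=(f,\Psi)$, where $f=\operatorname{tr}H_0(C_{22}-XC_{11}X^H)$. At $A_0$ the image of (9) is the hyperplane $f=0$, so $\Psi$ is a submersion in $\theta$. Also $\Phi(0)=0$ for every $A$. The implicit function theorem therefore gives a smooth $u(t,A)$ with $u(0,A_0)=\theta_0$ such that $\Psi=0$ at $\theta=t\,u(t,A)$.

At these points $f=tF(t,A)$ with $F$ smooth, and

$$F(t,A_0)=-\chi(\theta_0)\,t+O(t^2),\qquad F(0,A)=\sum_j\alpha_j(A)\,b_j^HH_0b_j,$$

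where $\alpha(A)$ is the first component of $u(0,A)$. Hence $F(\cdot,A)$ has a zero $t(A)$ that depends smoothly on $A$. It satisfies $t(A_0)=0$ and has the sign of $F(0,A)/\chi(\theta_0)$.

Since $\chi(\theta_0)\ne0$, some $\alpha_j(A_0)$ is nonzero. Moving this $b_j$ alone off the hypersurface gives $F(0,A)$ either sign. So $t(A)\,\omega(\theta_0)>0$ on an open set that accumulates at $A_0$. For $A$ in this set and near $A_0$, the value $\theta=t(A)\,u(t(A),A)$ is admissible by (★) and has $C_{21}\ne0$. These matrices are not $\lambda$-identifiable.

*3) At the threshold, $q=1$.* Only (a) with $n=N_2$ remains. Then $g=3\nu$ and $n=2\nu+1$ for some $\nu\ge1$. By scaling and a shear that fixes $G$, assume that all $b_j=1$ and $c_n=0$. Let $\Lambda=\operatorname{diag}(\lambda)$, let $U$ be the span of $c_1,\dots,c_{2\nu}$, which we take independent, and put

$$W=\{w\in U:\Lambda\bar w\in U\}.$$

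For small $w\in W$ write $w=\sum_{j<n}\gamma_jc_j$ and $\Lambda\bar w=\sum_{j<n}\delta_jc_j$. Set

$$\alpha_j=\frac{-\gamma_j}{1+c_j^Hw},\quad\beta_j=\frac{-\delta_j}{1+c_j^T\bar w}\quad(j<n),\qquad\alpha_n=\sum_{j<n}\gamma_j,\quad\beta_n=\sum_{j<n}\delta_j.$$

Then $z=\binom w1$ satisfies $C(\theta)z=P(\theta)\bar z=0$. If

$$\operatorname{Im}\alpha_j=0\qquad(j=1,\dots,2\nu), \tag{10}$$

then $z^HC(\theta)z=0$ shows that $\alpha_n$ is real too. In that case $\Phi(\theta)=0$ and $X=-w^H$.

We now exhibit a nondegenerate nonzero solution of (10). Split $\mathbb C^g$ into $\nu$ blocks of three consecutive coordinates, and support two of the $c_j$ in each block. In a given block, let $\ell\in\mathbb R^3$ be the vector of its circularity coefficients, let $s>0$ be their sum, and let $\mathbf 1=(1,1,1)^T$. For small $\varepsilon\ne0$ take the two vectors

$$\tfrac12\mathbf 1+\mathrm i\ell,\qquad e^{-\mathrm i\varepsilon}\bigl(\tfrac12\mathbf 1-\mathrm i\ell\bigr).$$

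They span the same plane as $\mathbf 1$ and $\ell$. By the Vandermonde determinant, $U+\Lambda\bar U=\mathbb C^g$, and $W$ is the direct sum of the lines $\mathbb C\mathbf 1$ of the blocks. In particular, $W$ has dimension $2\nu$ and varies smoothly under arbitrary small changes of $c_1,\dots,c_{2\nu}$.

Put $w=\mathbf 1/\zeta$ in the block. Its two coefficients $\alpha_j$ are

$$-\bigl(\zeta+\tfrac32-\mathrm is\bigr)^{-1}\qquad\text{and}\qquad-\bigl(e^{-\mathrm i\varepsilon}\zeta+\tfrac32+\mathrm is\bigr)^{-1}.$$

So (10) reads $\operatorname{Im}\zeta=s$ and $\operatorname{Im}(e^{-\mathrm i\varepsilon}\zeta)=-s$. These two lines cross transversally at $\zeta=se^{\mathrm i\varepsilon/2}/\sin(\varepsilon/2)$.

Using this solution in every block gives $\theta=\varepsilon\theta_0+O(\varepsilon^2)$. In the first block, $\theta_0$ has $\alpha_1=\alpha_2=-1/(2s)$ and $\beta_1=-\beta_2=\mathrm i/(4s)$. Hence, at $\varepsilon=0$,

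$$\omega(\theta_0)=\frac{\lambda_1-\frac12-2\lambda_1^2}{2s}<0.$$

Fix a small $\varepsilon<0$. By (★), the real covariance matrix is positive definite. By the implicit function theorem, the solution $w\ne0$ of (10) persists for all nearby $c$, and so does positive definiteness. This gives an open set of matrices that are not $\lambda$-identifiable, and completes the proof of Theorem 2. ∎

## Appendix III. Proof of Lemma 5

Put

$$Z=\{(\theta,c)\in K\times\mathbb C^{n\times g}:L(\theta,c)=0\},\qquad\Delta=\dim K+2(n-q)g.$$

Let $K^\circ$ be the set of $\theta\in K$ for which the real-linear map $L(\theta,\cdot)$ is onto. By Lemma 2, every nonzero element of $K_1$ or $K_2$ has at least $2q$ nonzero entries.

*Step 1: the part of $Z$ over $K\setminus K^\circ$ has dimension less than $\Delta$.* The fiber over $\theta=0$ has dimension $2ng<\Delta$. Let $\theta\ne0$. For a complex-linear functional $l$ on $\mathbb C^q$, $\operatorname{Re}l$ annihilates the image of $L_k(\theta,\cdot)$ exactly when

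$$\beta_j\,l(b_j)=\lambda_k\alpha_j\,\overline{l(b_j)}\quad\text{for all }j. \tag{11}$$

A nonzero $l$ vanishes on at most $q-1$ of the $b_j$. Suppose that (11) had nonzero solutions for two indices $k\ne k'$. Then some $j$ with $(\alpha_j,\beta_j)\ne0$ would satisfy $|\beta_j|=\lambda_k|\alpha_j|=\lambda_{k'}|\alpha_j|$, which is impossible. So the whole cokernel of $L(\theta,\cdot)$ comes from a single $k$.

Fix $k$, and consider the solutions $(\theta,l)$ of (11) with $\theta\neq0$ and $l\ne0$. The couple $(\alpha,l)$ determines all but at most $q-1$ entries of $\beta$, and hence determines $\beta\in K_2$. In particular $\alpha\ne0$. These solutions therefore form a set of dimension at most $\dim K_1+2q$. This is less than $\dim K$ if $\dim_{\mathbb C}K_2>q$.

Suppose instead that $\dim_{\mathbb C}K_2=q\ge2$ and $\lambda_k>0$. A solution with all $l(b_j)\ne0$ satisfies

$$\sum_j\alpha_j\frac{\overline{l(b_j)}}{l(b_j)}\,b_jb_j^T=0.$$

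For fixed $\alpha\ne0$ this real-analytic equation is not an identity in $l$. Indeed, let $l$ approach a functional that vanishes at exactly one $b_j$, one with $\alpha_j\ne0$. Then exactly one term has no limit. So again the solutions $(\theta,l)$ have dimension less than $\dim K$.

It follows that the set $B_d$ of those $\theta\ne0$ for which $L(\theta,\cdot)$ has corank $d\ge1$ satisfies

$$\dim B_d<\dim K-d. \tag{12}$$

The fibers of $Z$ over $B_d$ have dimension $2(n-q)g+d$. This proves the claim, and shows that $K^\circ$ is open and dense.

*Step 2: $\omega$ and $\chi$ do not vanish identically on the part $Z^\circ$ of $Z$ over $K^\circ$.* Since $\dim_{\mathbb C}K_2\ge2$, a generic $\beta\in K_2$ has more than $2q$ nonzero entries. Choose $\theta\in K^\circ$ with $|\beta_j|\ne|\alpha_j|$ for more than $2q$ indices. As a real quadratic form in $(c_{j1})_j$, $\omega$ then has rank greater than $4q$. It cannot vanish on the subspace $L_1=0$, which has codimension $2q$.

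For $\chi$, restrict to $c_{jk}=0$ for $k\ge2$, so that $c\in\mathbb C^n$. Then

$$\chi=x^HH_0x,\qquad L_1=\sum\beta_jc_{j1}b_j-\lambda_1x,\qquad\text{where }x=\sum\alpha_j\bar c_{j1}b_j.$$

For each nonzero $\beta\in K_2$, the map $c\mapsto\sum\beta_jc_{j1}b_j$ is onto $\mathbb C^q$. Counting fiber dimensions shows that, for a.e. $c$, the same expression is onto as a function of $\beta\in K_2$. For a fixed nonzero $\alpha\in K_1$, we also have $\chi\ne0$ for a.e. $c$.

Hence for a.e. $c$, the conditions $L_1=0$ and $\chi\ne0$ define a nonempty open subset of a subspace of $K$ of codimension $2q$. All such $(\theta,c)$ have $\theta\ne0$, and they form a set of dimension at least $\dim K+2(n-q)$. By (12), the part of this set over each $B_d$ has smaller dimension. So the set meets $Z^\circ$.

*Step 3: conclusion.* The set $Z^\circ$ is a manifold of dimension $\Delta$. It is the image of $K^\circ\times\mathbb C^{n\times g}$ under the rational submersion that projects $c$ orthogonally onto $\ker L(\theta,\cdot)$. A polynomial that is not identically zero on $Z^\circ$ therefore vanishes there only on a subset of smaller dimension.

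By Steps 1 and 2, $\dim Z=\Delta$, and the subset of $Z$ on which $\omega\chi=0$ has dimension less than $\Delta$. Every fiber of $Z$ over $c$ is a linear space of dimension at least $\dim K-2qg=\Delta-2ng$. Hence for a.e. $c$ the fiber has exactly this dimension, which means that $L(\cdot,c)$ is onto, and the fiber contains a point with $\omega\chi\ne0$. ∎
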